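# Learning regular languages using RFSAs requires exponentially many queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The canonical Residual Finite State Automaton (RFSA) of a regular language can be exponentially smaller than its minimal DFA. Several inference algorithms try to exploit this by looking for inclusion relations between residual languages. We prove that, in the worst case, this conciseness cannot be turned into efficient learning. Over two letters, identifying a language with $n$ prime residual languages requires $2^{\Omega(n)}$ membership and equivalence queries. Up to the constant in the exponent, this is the cost of learning the minimal DFA.

The bound relies on no complexity assumption. It holds for randomized learners with unlimited computing power whose hypotheses are arbitrary NFAs or context-free grammars of size at most $2^{n^b}$, for any fixed $b$. It still holds when the teacher also decides the inclusion relations between residual languages and supplies witnesses. In particular, NFAs are not polynomially learnable from a minimally adequate teacher. The proof builds a language which has no NFA with $2^{n^b}$ states, although any $2^{\Omega(n)}$ of its examples are consistent with an $n$-state RFSA.

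*Keywords:* Grammatical inference; Query learning; Residual languages; Nondeterministic automata; Lower bounds

## 1. Introduction

This paper deals with the cost of inferring regular languages in a nondeterministic representation. Angluin [1] showed that a regular language can be learnt from membership and equivalence queries in time polynomial in the size of its minimal DFA and in the length of the counterexamples. This guarantee is weak for languages whose DFA is much larger than their nondeterministic descriptions. Denis, Lemay and Terlutte [9,10] proposed to aim at Residual Finite State Automata (RFSAs) instead. Every regular language has a canonical RFSA, whose states are its prime residual languages, and $n$ such states can stand for $2^{\Omega(n)}$ states of the DFA. Their algorithm DeLeTe2 builds an RFSA by estimating which residual languages are included in which.

The hope behind this approach is that the cost of learning is governed by the number $n$ of prime residual languages. The query algorithms of Yokomori [17], of Bollig et al. [6] and of Chubachi et al. [8] all produce RFSAs, and the last two often do better than their deterministic counterparts in experiments. Their proven bounds, however, are polynomial only in the size of the minimal DFA.

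The known negative results leave the question open. It is shown in [10] that RFSAs have no characteristic samples of polynomial size. The obstacle there is the length of the examples, which a query learner is allowed to take into account. Angluin [2] proved that equivalence queries alone do not suffice for NFAs, but they do not suffice for DFAs either. Angluin and Kharitonov [3] proved that NFAs are hard to predict with membership queries. Their result allows any efficiently evaluable hypotheses, but it needs a cryptographic assumption and it bounds computing time rather than the number of queries. We know of no published unconditional superpolynomial lower bound for learning NFAs from both kinds of queries.

We prove in Section 4 that $2^{\Omega(n)}$ queries are necessary, which is optimal. The learner may use hypotheses far larger than the minimal DFA of the target. It may also ask whether a residual language is included in another one, or in a union of others. These are the relations on which the saturation and reduction operators of [10] are based. So even exact answers about them do not lead to an efficient algorithm.

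The construction is given in Section 3. A word encodes a list of $m$ elements of a very large group. A *decoy* language rejects the word when these elements are all equal and differ from the identity. A *target* language does the same after replacing each element by a secret fingerprint with $m$ coordinates. An automaton with $O(m)$ states can recognize a target, since it can check one coordinate on each element of the list. The decoy has no small automaton. A teacher who answers according to the decoy can therefore refute every hypothesis, and each of its answers is correct for all but an exponentially small fraction of the targets.

Answering according to a language outside the hypothesis class is the method of certificates of Hellerstein et al. [12] and Hegedüs [11]; see also [4,7]. Our contribution is the construction of the decoy and of the targets. It borrows commutators of elementary matrices from Ben-Or and Cleve [5], and sliding windows from universal hashing by convolution [16].

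## 2. Preliminaries

We refer to [13] for automata and grammars.

### 2.1. Residual languages and RFSAs

An NFA is written $A=\langle\Sigma,Q,Q_0,F,\delta\rangle$. It recognizes $L_A$, and $L_{A,q}$ is the language accepted from the state $q$. The *size* of an NFA is its number of states. The size of a context-free grammar is the total length of its rules. The empty word is $\varepsilon$.

The *residual languages* of $L$ are the languages $u^{-1}L=\{w\mid uw\in L\}$. A residual language is *prime* if it is not the union of the residual languages strictly included in it. An NFA $A$ is an *RFSA* if every $L_{A,q}$ is a residual language of $L_A$.

**Proposition 1** (Denis et al. [9,10]). *Let $L$ be a regular language with $n$ prime residual languages. The least size of an RFSA for $L$ is $n$, and it is attained by the canonical RFSA. Hence $L$ has at most $2^n$ residual languages. Over a one-letter alphabet, it has at most $(n-1)^2+2$ nonempty ones.*

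We say that a word $u$ *isolates* a state $q$ if $\delta(Q_0,u)=\{q\}$. In that case $L_{A,q}=u^{-1}L_A$. So an NFA in which every state is isolated by some word is an RFSA.

### 2.2. Learning from queries

A learner questions a teacher about a target language $T$. We consider three kinds of queries.

- A *membership query* asks whether a word belongs to $T$.
- An *equivalence query* submits a *hypothesis*, which is an NFA or a context-free grammar. The teacher answers yes if it defines $T$, and otherwise returns a word on which it is wrong.
- A *covering query* $(u;v_1,\dots,v_t)$, with $t\ge0$, asks whether
$$u^{-1}T\subseteq v_1^{-1}T\cup\dots\cup v_t^{-1}T.$$
The teacher answers yes, or returns a *witness*, i.e. a word $w$ such that $uw\in T$ and $v_iw\notin T$ for all $i$.

With $t=1$, a covering query tests an inclusion relation. With $t=0$, it tests whether $u$ is a prefix of a word of $T$. A covering query counts as $t+1$ queries. A teacher who answers only the first two kinds is *minimally adequate*.

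The learner *succeeds* when an equivalence query is answered yes. It is *polynomial* if, at every moment, the time it has spent is bounded by a fixed polynomial in the size of the target and in the length of the longest word received.

**Proposition 2** (Angluin [1]). *When the size of a target is that of its minimal complete DFA, regular languages have a polynomial learner from a minimally adequate teacher. Its hypotheses are DFAs no larger than that DFA.*

Some restriction on hypotheses is necessary for an unconditional lower bound. Over a fixed alphabet there are $2^{O(n^2)}$ NFAs of size $n$. The halving algorithm [15] therefore succeeds after $O(n^2)$ equivalence queries if hypotheses of any size are allowed.

## 3. A language that small RFSAs can imitate

In this section $d\ge2$ is fixed and $m$ is a large enough integer. The constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d$. We let $D=m^d$ and $\rho=(1-2^{-d})^m$.

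### 3.1. A group and its fingerprints

Consider variables $x_{k,s}$ for $1\le k\le d$ and $0\le s<m$. We call $k$ the *level* of $x_{k,s}$. Matrices have rows and columns indexed by $0,\dots,d$, and $E_{k,k'}$ denotes a matrix unit.

Let $G$ be the set of upper triangular matrices with diagonal entries $1$ whose entry $(k,k')$, for $k<k'$, is an $\mathbb F_2$-linear combination of monomials containing exactly one variable from each level $k+1,\dots,k'$ and no other variable. This is a finite set of invertible matrices closed under products, so it is a group. The matrices $I+fE_{0,d}$ of $G$ form a subgroup $V$ isomorphic to $\mathbb F_2^{D}$.

Let $\Delta=\{\triangleleft,\triangleright,a_1,\dots,a_d\}$. The letters $\triangleleft$ and $\triangleright$ move a head by $-1$ and $+1$. A word of $\Delta^*$ is a *walk from $s$ to $s'$* if the head, started on $s$, stays in $\{0,\dots,m-1\}$ and ends on $s'$. Each letter $a_k$ read with the head on a position $\sigma$ contributes the matrix $I+x_{k,\sigma}E_{k-1,k}$. The *value* of the walk is the product of these matrices from left to right. A *loop* is a walk from $0$ to $0$, and $[w]$ denotes the value of a loop $w$.

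**Lemma 1.** *Every $g\in G$ is the value of a loop $P(g)$ of length $O(m^{d+1})$. The loops $P(g)$ for $g\in V$ can be given a common length $\lambda$.*

**Proof.** The loop $\triangleright^s a_k\triangleleft^s$ has value $I+x_{k,s}E_{k-1,k}$. In characteristic 2, for $k<k'<k''$, we have
$$\big((I+fE_{k,k'})(I+f'E_{k',k''})\big)^2=I+ff'E_{k,k''}.$$
So every matrix $I+\mu E_{k,k'}$ of $G$, where $\mu$ is a monomial, is the value of a loop of length $O(m)$. A matrix $g\in G$ is the product of the $O(m^d)$ matrices of this form given by its monomials, taken from the last row to the first.

For $g\in V$, the resulting loop is a concatenation of squares, so its length is even. We pad it with factors $\triangleright\triangleleft$. □

Let $U$ be the group of upper triangular $(d+1)\times(d+1)$ matrices over $\mathbb F_2$ with diagonal entries $1$. Its order does not depend on $m$. Let $\alpha=(\alpha_{k,s})$ be a family of bits, with $1\le k\le d$ and $0\le s\le 2m-2$. For $0\le i<m$, we write $h_i$ for the substitution
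$$x_{k,s}\mapsto\alpha_{k,i+s}.$$
It defines a homomorphism from $G$ to $U$. The *fingerprint* of $g$ is $h(g)=(h_0(g),\dots,h_{m-1}(g))\in U^m$. We write $1$ for the identity of $G$ and of $U^m$.

**Example 1.** Let $d=2$. The loop $(a_1\triangleright a_2\triangleleft)^2$ has value $I+x_{1,0}x_{2,1}E_{0,2}$. Its fingerprint is described by the $m$ bits $\alpha_{1,i}\alpha_{2,i+1}$. For uniform $\alpha$, they all vanish with probability $(3/4)^m$.

**Lemma 2.** *If $g\neq1$ and $\alpha$ is uniform, then $\Pr[h(g)=1]\le\rho$.*

**Proof.** Let $f$ be a nonzero polynomial each of whose monomials consists of one variable from each of $r$ given levels. Let $\nu(f)$ be the number of indices $i$ such that $h_i(f)=1$. We prove by induction on $r$ that
$$\mathbb E\big[\xi^{\nu(f)}\big]\le\big(1-2^{-r}(1-\xi)\big)^m\qquad(0\le\xi\le1),$$
with the convention $0^0=1$. If $r=0$, then $f=1$ and both sides equal $\xi^m$.

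If $r>0$, let $k$ be one of the levels and write $f=\sum_{s\le\sigma}f_sx_{k,s}$ with $f_\sigma\ne0$. Fix the bits of the other levels. Then
$$h_i(f)=h_i(f_\sigma)\,\alpha_{k,i+\sigma}+\big(\text{a function of the }\alpha_{k,s}\text{ with }s<i+\sigma\big).$$
By revealing $\alpha_{k,0},\alpha_{k,1},\dots$ in this order, we see that the bits $h_i(f)$ for which $h_i(f_\sigma)=1$ are independent and uniform. The conditional expectation of $\xi^{\nu(f)}$ is thus at most $((1+\xi)/2)^{\nu(f_\sigma)}$. The induction hypothesis, applied to $f_\sigma$ and $(1+\xi)/2$, gives the inequality.

It remains to take $\xi=0$ and to let $f$ be a nonzero entry of $g$ above the diagonal. □

**Definition 1.** A *secret* is a pair $\theta=(\alpha,g^*)$, with $g^*\in G$, such that $p=h(g^*)$ differs from $1$. It *separates* a set $Y\subseteq G$ if $h$ is injective on $Y$ and $p\notin h(Y)$.

From now on, $\theta$ is drawn uniformly among all secrets.

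**Lemma 3.** *For every $Y\subseteq G$, the probability that $\theta$ does not separate $Y$ is at most $4|Y|^2\rho$.*

**Proof.** First draw $\alpha$ and $g^*$ uniformly and independently. By Lemma 2, two distinct elements have the same fingerprint with probability at most $\rho$. Hence, for each $g\in G$,
$$\Pr[h(g)=p]\le\rho+1/|G|\le2\rho.$$
In particular $p=1$ has probability at most $1/2$, so conditioning on $p\ne1$ at most doubles probabilities. We obtain the bound $2\big(\binom{|Y|}2+2|Y|\big)\rho\le4|Y|^2\rho$. □

### 3.2. The decoy and the targets

Let $\Gamma=\Delta\cup\{\#,\dashv\}$. A *record* is a word $w_1\#w_2\#\cdots\#w_m\dashv$ in which $w_1,\dots,w_m$ are loops.

**Definition 2.** The *decoy* $M$ contains all words of $\Gamma^*$ except the words $yw$ where $y$ is a record such that
$$[w_1]=\dots=[w_m]\ne1.$$
The *target* $T_\theta$ contains all words of $\Gamma^*$ except the words $yw$ where $y$ is a record such that, for some $z$,
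$$h([w_1])=\dots=h([w_m])=z,\qquad z\ne1,\qquad\text{and}\quad(z\ne p\ \text{ or }\ w\notin K_\theta).$$

The language $K_\theta$ is defined in the next proof. Its only role is to make the automaton residual.

**Proposition 3.** *For every secret $\theta$, the language $K_\theta$ can be chosen so that $T_\theta$ is recognized by an NFA with $O(m)$ states, each of which is isolated by some word.*

**Proof.** A *probe* is the following partial deterministic automaton over $\Delta$. Its states are the pairs $(s,X)$ with $0\le s\le2m-2$ and $X\in U$. The letters $\triangleleft$ and $\triangleright$ change $s$ by $-1$ and $+1$ when this is possible. The letter $a_k$ replaces $X$ by $X(I+\alpha_{k,s}E_{k-1,k})$. A probe has $O(m)$ states, and for $i<m$ a loop $w$ leads from $(i,I)$ to $(i,h_i([w]))$.

The NFA has a final state $\top$, which returns to itself on every letter, and four components. Apart from $\top$, only the states of the first component are final.

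1. *Format.* Two deterministic automata, each with $m$ states and with initial state $0$, check the syntax. The first one counts the letters $\#$. It moves to $\top$ on the $m$th one, or on $\dashv$ if it has counted fewer than $m-1$. The second one follows the head. It moves to $\top$ if the head leaves $\{0,\dots,m-1\}$, or if $\#$ or $\dashv$ is read with the head away from $0$. They have no other transitions on $\dashv$.

2. *Comparison.* An initial waiting state returns to itself on all letters except $\dashv$. The states $(i,I)$, $i<m$, of a first probe are initial, and are also reached from the waiting state by $\#$. On $\#$, a state $(s,X)$ of this probe moves to the state $(s,I)$ of a further probe indexed by $X$. In the probe indexed by $X$, every state $(s,X')$ with $X'\neq X$ moves to $\top$ on $\#$ and on $\dashv$.

3. *Diagonal tests.* For each $z=(z_0,\dots,z_{m-1})\in\{1,p\}$ there is a probe with initial state $(0,I)$. For $i<m-1$, its state $(i,z_i)$ moves to $(i+1,I)$ on $\#$. On $\dashv$, its state $(m-1,z_{m-1})$ moves to $\top$ if $z=1$, and to the state $e_1$ below if $z=p$.

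4. *Access.* Let $q_1,\dots,q_R$ list $\top$ and the states of the first three components. We add states $e_1,\dots,e_R$. The state $e_i$ moves to $q_i$ on $\triangleleft$ and, if $i<R$, to $e_{i+1}$ on $\triangleright$.

There are $O(m)$ states. We let $K_\theta$ be the language accepted from $e_1$.

The first component accepts every word without $\dashv$. Now let $y$ be a word whose only $\dashv$ is its last letter. It can reach no state other than $\top$ and $e_1$. The first component reaches $\top$ if and only if $y$ is not a record.

Suppose that $y$ is a record. The second component reaches $\top$ if and only if $h_i([w_j])\ne h_i([w_{j+1}])$ for some $i$ and $j$, i.e. if and only if the fingerprints are not all equal. The diagonal test for $z$ is passed if and only if $h_{j-1}([w_j])=z_{j-1}$ for all $j$. When the fingerprints are all equal, this means that their common value is $z$.

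So $y$ reaches $\top$ unless the fingerprints have a common value $z\neq1$. In that case the set of states reached is $\{e_1\}$ if $z=p$, and is empty otherwise. Hence the NFA recognizes $T_\theta$.

Finally, let $y^*$ be the record whose loops are all equal to $P(g^*)$. It isolates $e_1$. Therefore $y^*\triangleright^{i-1}$ isolates $e_i$, and $y^*\triangleright^{i-1}\triangleleft$ isolates $q_i$. □

### 3.3. Inclusion relations between residual languages

We now show that any given statement about the residual languages of $M$, of the kind a query can test, is almost surely true of $T_\theta$. An inclusion involves infinitely many words, so a union bound over words is not enough. We work with the complements
$$C(u)=\{w\mid uw\notin M\},\qquad C_\theta(u)=\{w\mid uw\notin T_\theta\}.$$

With every word $u$ we associate a set $Y(u)\subseteq G$ of at most $m+2$ elements.

- If $u$ begins with a record whose loops have values $g_1,\dots,g_m$, then $Y(u)=\{1,g_1,\dots,g_m\}$.
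- If $u$ is a proper prefix of a record, then $u=w_1\#\cdots\#w_j$, where $j\le m$, the words $w_1,\dots,w_{j-1}$ are loops, and $w_j$ is a walk from $0$ to some $s$. If their values are $g_1,\dots,g_j$, then $Y(u)=\{1,g_1,\dots,g_j,g_j^{-1}g_1\}$.
- Otherwise, $Y(u)=\{1\}$.

**Definition 3.** A proper prefix of a record is *open* if $j=1$ or $g_1=\dots=g_{j-1}\ne1$. Its *signature* is $(j,s,g_j,g_1)$ if $j<m$, and $(m,s,g_m^{-1}g_1)$ if $j=m$.

**Lemma 4.** *Let $u,u'\in\Gamma^*$. In the assertions about $C_\theta$, suppose that $\theta$ separates $Y(u)\cup Y(u')$.*

1. *If $u$ is not open, then $C(u)$ is $\emptyset$ or $\Gamma^*$, and $C_\theta(u)=C(u)$.*
2. *If $u$ is open, then $\varepsilon\notin C(u)$, and $C(u)$ contains a word of length $O(m^{d+2})$.*
3. *If $u$ and $u'$ are open with the same signature, then $C(u)=C(u')$ and $C_\theta(u)=C_\theta(u')$.*
4. *If $u$ and $u'$ are open with different signatures, then $C(u)\cap C(u')=\emptyset$ and $C_\theta(u)\cap C_\theta(u')=\emptyset$.*

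**Proof.** (1) If $u$ neither begins with a record nor is a prefix of one, both sets are empty. They are also empty if two completed loops of $u$ have different values, or if one has value $1$, since the same is then true of the fingerprints. In the remaining case, $u$ begins with a record whose loops have a common value $g\ne1$. As $h(g)\notin\{1,p\}$, both sets are $\Gamma^*$.

(2) The word $u$ contains no $\dashv$, so it belongs to $M$. Let $g=g_1$ if $j>1$, and let $g$ be any element other than $1$ if $j=1$. Complete $w_j$ with $\triangleleft^sP(g_j^{-1}g)$, and use $P(g)$ for each remaining loop. This gives a record outside $M$.

(3) A word belongs to $C_\theta(u)$ if and only if it has the form
$$w'\#w_{j+1}\#\cdots\#w_m\dashv w\qquad(\text{or } w'\dashv w\text{ if }j=m)$$
and the following conditions hold:

- $w'$ is a walk from $s$ to $0$, of some value $g'$, and $w_{j+1},\dots,w_m$ are loops;
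- the elements $g_1,\dots,g_{j-1},\ g_jg',\ [w_{j+1}],\dots,[w_m]$ have a common fingerprint $z$;
- $z\ne1$, and either $z\ne p$ or $w\notin K_\theta$.

If $j<m$, these conditions depend on $u$ only through its signature. If $j=m$, the second condition reads $h(g')=h(g_m^{-1}g_1)$. The third one then holds automatically, because $z=h(g_1)\notin\{1,p\}$. Again only the signature matters.

(4) A word of $C_\theta(u)$ determines $j$ by its number of letters $\#$ before the first $\dashv$. It determines $s$ by the net displacement of $w'$, and so it determines $g'$. If $j=m$, it thus determines $h(g_m^{-1}g_1)$. If $j<m$, it determines $z=h([w_m])$ and $h(g_j)=z\,h(g')^{-1}$. It also determines $h(g_1)$, which is $z$ if $j>1$ and $h(g_j)$ if $j=1$. Since $h$ is injective on $Y(u)\cup Y(u')$, a word common to $C_\theta(u)$ and $C_\theta(u')$ forces the signatures to be equal.

Assertions (3) and (4) for $C$ follow from the same arguments, with $h$ replaced by the identity map and the condition involving $p$ omitted. □

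Let $\eta=4(2m+4)^2\rho$. Note that $\eta=2^{-\Omega(m)}$.

**Proposition 4.** *Let $u,v_1,\dots,v_t\in\Gamma^*$, with $t\geq 0$.*

1. *The probability that $M$ and $T_\theta$ disagree on $u$ is at most $\eta$.*
2. *If $u^{-1}M\subseteq\bigcup_iv_i^{-1}M$, then $u^{-1}T_\theta\subseteq\bigcup_iv_i^{-1}T_\theta$ with probability at least $1-\eta$.*
3. *If $u^{-1}M\not\subseteq\bigcup_iv_i^{-1}M$, there is a witness of length $O(m^{d+2})$.*

**Proof.** Open words belong to both languages. For the other words, (1) follows from Lemmas 3 and 4(1).

The covering relation for $M$ is equivalent to $\bigcap_iC(v_i)\subseteq C(u)$, an empty intersection being $\Gamma^*$. Consider four situations:

- (a) $C(u)=\Gamma^*$;
- (b) $C(v_i)=\emptyset$ for some $i$;
- (c) two of the $v_i$ are open with different signatures;
- (d) $u$ and some $v_i$ are open with the same signature.

Each situation involves at most two words, and in (a) and (b) the word is not open. By Lemma 4, each situation implies the covering relation for $M$. It also implies the relation for $T_\theta$ whenever $\theta$ separates the union of the sets $Y$ of the words involved. By Lemma 3, this has probability at least $1-\eta$.

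It remains to find a short witness when none of the four situations occurs. If no $v_i$ is open, then $\bigcap_iC(v_i)=\Gamma^*$ while $\varepsilon\notin C(u)$, so $\varepsilon$ is a witness. If some $v_i$ is open, the intersection equals $C(v_i)$. Moreover, either $C(u)$ is empty or $u$ is open with another signature. In both cases $C(u)$ is disjoint from $C(v_i)$, and Lemma 4(2) supplies the witness. □

### 3.4. The decoy has no small representation

**Proposition 5.** *An NFA which agrees with $M$ on all records of length $m(2\lambda+1)$ has at least $2^{D/(2m)}$ states.*

**Proof.** We use a crossing sequence argument. For $g,g'\in V$, let $y(g,g')$ be the record whose loops are all equal to $P(g)P(g')$. Since $gg'=1$ exactly when $g=g'$, we have $y(g,g')\in M$ if and only if $g=g'$. Cut this record into $2m$ factors, which are alternately $P(g)$, and $P(g')$ followed by a separator.

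Suppose that the NFA has $S<2^{D/(2m)}$ states. For each $g\in V$, choose an accepting run on $y(g,g)$ and note its $2m-1$ states at the cuts. As $S^{2m-1}<|V|$, two elements $g\ne g'$ give the same sequence of states. Following their two runs alternately gives an accepting run on $y(g,g')$, which is a contradiction. □

Context-free grammars do hardly better. The next proposition is proved in the appendix. It is not needed if the hypotheses are automata.

**Proposition 6.** *There is an integer $N=O(m^{2d+4})$ with the following property. If a grammar in Chomsky normal form with $S$ nonterminals agrees with $M$ on all records of length $N$, then $2N^6S^2\ge2^{D/m}$.*

## 4. Regular languages are not polynomially learnable using RFSAs

### 4.1. Reduction to two letters

Let $\Sigma$ contain $0$ and $1$. Write $\Gamma=\{\gamma_0,\dots,\gamma_{\kappa-1}\}$, where $\kappa=d+4$, and let $\varphi$ be the injective morphism defined by $\varphi(\gamma_i)=0^i1$.

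**Lemma 5.** *Every $\varphi(T_\theta)$ is recognized by an RFSA with $O(m)$ states. Proposition 4 holds for $\varphi(M)$, $\varphi(T_\theta)$ and words of $\Sigma^*$, with $\eta$ replaced by $(\kappa+1)\eta$.*

**Proof.** Replace each state $q$ of the NFA of Proposition 3 by states $(q,i)$, $0\le i<\kappa$. The state $(q,0)$ is initial or final when $q$ is. On $0$, the state $(q,i)$ moves to $(q,i+1)$ if $i+1<\kappa$. On $1$, it moves to the states $(q',0)$ with $q'\in\delta(q,\gamma_i)$. This NFA recognizes $\varphi(T_\theta)$. If $u$ isolates $q$, then $\varphi(u)0^i$ isolates $(q,i)$, so it is an RFSA.

Assertion (1) of Proposition 4 carries over directly. For the other two, let $L\subseteq\Gamma^*$. A word which is not of the form $\varphi(u)0^i$ with $i<\kappa$ defines the empty residual language of $\varphi(L)$. For the other words,
$$\big(\varphi(u)0^i\big)^{-1}\varphi(L)\setminus\{\varepsilon\}=\bigcup_{0\le k<\kappa-i}0^k1\,\varphi\big((u\gamma_{i+k})^{-1}L\big).$$
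We examine separately the empty word and the words beginning with each $0^k1$. A covering relation $(x;x_1,\dots,x_t)$ for $\varphi(L)$ is then equivalent to the conjunction of

- the condition that $x\notin\varphi(L)$ or some $x_i\in\varphi(L)$, and
- at most $\kappa$ covering relations for $L$, between words which do not depend on $L$.

If all these conditions hold for $M$, each one fails for $T_\theta$ with probability at most $\eta$. If one of them fails for $M$, we obtain the witness $\varepsilon$, or a witness $0^k1\varphi(w)$ where $w$ is given by Proposition 4(3). □

### 4.2. The lower bound

**Theorem 1.** *Let $\mathrm{Card}(\Sigma)\ge2$ and let $b\ge1$ be an integer. There exist $c>0$ and a polynomial $\pi$ such that the following holds for all large enough $n$.*

*Consider any randomized learner, with unlimited computing power, which uses membership, equivalence and covering queries and whose hypotheses have size at most $2^{n^b}$. There exist a language with at most $n$ prime residual languages and a teacher for it such that, with probability at least $1-2^{-cn}$, during the first $2^{cn}$ queries the learner does not succeed and receives no word longer than $\pi(n)$.*

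**Proof.** Let $d=b+2$. By Lemma 5 and Proposition 1, we can choose $m=\Theta(n)$ so that every $\varphi(T_\theta)$ has at most $n$ prime residual languages. Choose $c>0$ such that $(\kappa+1)\eta\le2^{-2cn}$ for large $n$.

Let $H$ be the language of a hypothesis. If the hypothesis is an NFA, then $\varphi^{-1}(H)$ has an NFA of the same size. If it is a grammar, the standard constructions [13] give a grammar in Chomsky normal form for $\varphi^{-1}(H)\setminus\{\varepsilon\}$, with a polynomial increase in size. In both cases the size is $2^{O(m^b)}$, whereas $D/m=m^{b+1}$. By Propositions 5 and 6, $H$ and $\varphi(M)$ disagree on a word of length $O(m^{2d+4})$.

Let the *decoy teacher* answer all queries according to $\varphi(M)$, and always return the least counterexample or witness in length-lexicographic order. It never answers yes to an equivalence query. By the previous paragraph and Lemma 5, the words it returns have length at most $\pi(n)$ for some polynomial $\pi$.

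Fix a query, and consider the probability that the answer of the decoy teacher is not a correct answer for $\varphi(T_\theta)$. By Lemma 5, it is bounded as follows.

- For a membership or equivalence query, correctness depends on the label of one word. The probability is at most $(\kappa+1)\eta$.
- For a covering query answered by a witness, it depends on the labels of $t+1$ words. The probability is at most $(t+1)(\kappa+1)\eta$.
- For a covering query answered yes, the probability is at most $(\kappa+1)\eta$.

Now fix the random choices of the learner. Its dialogue with the decoy teacher does not depend on $\theta$. So, with probability at least $1-2^{cn}2^{-2cn}$ over $\theta$, all answers to its first $2^{cn}$ queries are correct for $\varphi(T_\theta)$. By averaging, there is one secret $\theta$ for which this holds with probability at least $1-2^{-cn}$ over the choices of the learner.

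Take $\varphi(T_\theta)$ as the target. Its teacher gives the answer of the decoy teacher whenever that answer is correct, and any correct answer otherwise. With probability at least $1-2^{-cn}$, the two dialogues coincide during the first $2^{cn}$ queries. □

The bound is optimal up to the value of $c$, since the target has at most $2^n$ residual languages. With inclusion queries, a breadth-first search builds its minimal DFA using $O(4^n)$ queries. Without them, Proposition 2 gives a cost of $2^{O(n)}$ times a polynomial in the length of the counterexamples.

### 4.3. Some consequences

The dichotomy found in [10] for identification from given data also holds for queries.

**Corollary 1.** *When the size of a target is that of its canonical RFSA, regular languages over $\Sigma$ have a polynomial learner from a minimally adequate teacher if and only if $\mathrm{Card}(\Sigma)=1$. The same is true when covering queries are allowed. In particular, NFAs over two letters have no polynomial learner.*

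**Proof.** For one letter, use Propositions 1 and 2. Otherwise, stop the learner whenever it is about to submit a hypothesis of size greater than $2^n$, and apply Theorem 1 with $b=1$. As long as it receives words of length at most $\pi(n)$, a polynomial learner is never stopped in this way and makes polynomially many queries. So it fails with probability at least $1-2^{-cn}$. The last assertion follows since RFSAs are NFAs. □

If a language has no DFA with $n$ states, the Myhill–Nerode theorem provides $O(n^2)$ examples which prove it. No such statement holds for nondeterministic automata, even approximately.

**Corollary 2.** *For every $b$ there is $c>0$ such that, for all large enough $n$, some regular language over $\{0,1\}$ has no NFA with $2^{n^b}$ states, although each of its samples of at most $2^{cn}$ examples is consistent with an RFSA with at most $n$ states.*

**Proof.** Take $\varphi(M)$ with the parameters of Theorem 1. It is regular because $G$ is finite, and Proposition 5 gives the lower bound. By Lemma 5, a sample of at most $2^{cn}$ examples is consistent with $\varphi(T_\theta)$ with positive probability. □

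Here again the exponent has the right order. If a language has more than $2^n$ residual languages, then $2^n(2^n+1)$ examples distinguish $2^n+1$ of them, and no $n$-state NFA is consistent with these examples.

The targets of Section 3 need not have short regular expressions. A simpler family covers this representation, with a weaker exponent.

**Proposition 7.** *For every $m$ there is a family of regular expressions of size $O(m^5)$ over $\{0,1\}$ with the following property. A learner whose hypotheses are NFAs with fewer than $2^{m/2}$ states needs at least $2^{m-1}$ membership and equivalence queries to succeed with probability $1/2$ on every member. Hence regular expressions have no polynomial learner from a minimally adequate teacher whose hypotheses are regular expressions or NFAs.*

**Proof.** Let $M_0$ contain all binary words except the words $(xy)^m$ with $x,y\in\{0,1\}^{m^2}$ and $x\ne y$. Draw $r_1,\dots,r_m\in\mathbb F_2^{m^2}$ uniformly and independently. Let $T$ be the union of

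- the words whose length is not $2m^3$,
- the words containing two different letters at distance $2m^2$, and
- the words $x_1y_1\cdots x_my_m$, with factors of length $m^2$, such that $r_j\cdot x_j=r_j\cdot y_j$ for all $j$.

A parity condition on words of length $\ell$ has an expression of size $O(\ell^2)$, obtained by splitting the word into halves recursively. So $T$ has an expression of size $O(m^5)$. It contains $M_0$, and it contains each other word with probability $2^{-m}$.

An NFA with fewer than $2^{m/2}$ states which accepts all the words $x^{2m}$ also accepts some $(xy)^m$ with $x\ne y$, by the argument of Proposition 5. A teacher answering according to $M_0$ therefore refutes every hypothesis with a word of length $2m^3$. Each of its answers is incorrect for $T$ with probability at most $2^{-m}$. We conclude by averaging, as in Theorem 1. □

## 5. Conclusion

The number of prime residual languages measures how concisely a language can be written as an RFSA, but it does not control how quickly the language can be identified. With nondeterministic hypotheses of size at most $2^{n^b}$, the worst-case number of queries is $2^{\Theta(n)}$ even when inclusion relations can be tested exactly. In our targets, each state has a short word which isolates it. The learner cannot find these words, because it cannot express the one hypothesis that would force the teacher to reveal something about the secret.

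This is a worst-case result, and it does not contradict the experimental advantage of RFSAs reported in [6,8,10]. We have made no attempt to optimize $c$, and the exact exponent remains to be found. Our proof also does not cover subset and superset queries, which compare a whole hypothesis with the target in one direction.

## Appendix. Context-free hypotheses

We show that a small grammar can only impose a few linear constraints on the value of each loop. A similar phenomenon is known for streaming algorithms [14].

**Proof of Proposition 6.** We write $V$ additively. Let
$$B=96m^2D,\qquad N=m(B\lambda+1),\qquad W=48m\lambda.$$
Consider the records in which each loop is a concatenation of $B$ *blocks* $P(g)$ with $g\in V$. They have length $N$. Such a record belongs to $M$ if the blocks of every loop sum to zero. It does not belong to $M$ if all loops have the same nonzero sum. Let $r=\lceil\log_2(N^6S^2)\rceil$. It suffices to show that $mr\ge D$, so suppose that $mr<D$.

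*Choosing a record.* A *site* $\sigma$ consists of the position of a block together with either

- an interval $J$ of positions and a nonterminal $A$, or
- two disjoint intervals $J$, $J'$ in this order, one of which may be empty, and nonterminals $A,A'$.

We require that the intervals have total length at most $W$ and that one of them contains the block. There are at most $2N(N+1)^4S^2\le N^6S^2$ sites.

For a record $y$ of the above form, let $X_\sigma(y)$ be the set of $g\in V$ such that, after the block is replaced by $P(g)$, we have $A\Rightarrow^*y_J$ in the first case and $A\Rightarrow^*y_JA'y_{J'}$ in the second. Here $y_J$ is the factor occupying $J$.

Draw the blocks of $y$ uniformly, subject to every loop having sum zero. The set $X_\sigma(y)$ depends only on the other blocks which meet the intervals of $\sigma$. At most $48m+4<B$ blocks meet these intervals, so some block of the same loop does not. Hence the value of the block of $\sigma$ is uniform and independent of $X_\sigma(y)$. The probability that it belongs to $X_\sigma(y)$ while $|X_\sigma(y)|<2^{D-r}$ is therefore less than $2^{-r}$. By a union bound, we can fix $y\in M$ for which this happens at no site.

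*Cutting a derivation tree.* Take a derivation tree of $y$, seen as a binary tree with $N$ leaves. We use a standard partition of this tree. Call a node *heavy* if it has more than $W$ leaves below it, and *light* otherwise.

At most $N/W$ heavy nodes have no heavy child, and fewer than $N/W$ have two. The other heavy nodes thus form at most $2N/W$ vertical paths, and each of them has one light child. Cut each path greedily into segments whose light children carry at most $W$ leaves in total. Two consecutive segments of a path carry more than $W$ leaves, so there are at most $4N/W$ segments.

A *piece* is either a segment together with the subtrees of its light children, or the subtree of a child of a heavy node with no heavy child. There are at most $6N/W$ pieces, and every leaf belongs to exactly one. Each piece is a derivation $A\Rightarrow^*y_J$ or $A\Rightarrow^*y_JA'y_{J'}$ which produces at most $W$ letters. Distinct pieces can be replaced independently by other derivations with the same nonterminals $A$ and $A'$.

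The intervals of the pieces cut at most $12N/W\le B/2$ blocks. So each loop has at least $48m^2D$ blocks which lie within an interval of a piece. A piece contains at most $48m$ blocks. We can therefore select greedily $D$ such blocks in each loop, in such a way that the $mD$ selected blocks lie in distinct pieces.

*Changing the record.* A selected block and its piece form a site $\sigma$, and the value $g$ of the block belongs to $X_\sigma(y)$. By the choice of $y$, we have $|X_\sigma(y)|\ge2^{D-r}$.

In each loop, go through $D-r$ of the selected blocks. For each of them, choose $g'\in X_\sigma(y)$ such that $g'-g$ is outside the span of the differences already chosen in this loop. This is possible because that span has fewer than $2^{D-r}$ elements.

Any subset of all these replacements yields a word generated by the grammar. So the sum of each loop can be set, independently of the other loops, to any vector of a certain subspace of $V$ of codimension $r$. Since $mr<D$, these $m$ subspaces share a nonzero vector. The grammar then generates a record of length $N$ outside $M$, which is a contradiction. □

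## References

[1] D. Angluin, Learning regular sets from queries and counterexamples, Inform. Comput. 75 (1987) 87–106.

[2] D. Angluin, Negative results for equivalence queries, Mach. Learning 5 (1990) 121–150.

[3] D. Angluin, M. Kharitonov, When won't membership queries help?, J. Comput. System Sci. 50 (1995) 336–355.

[4] J.L. Balcázar, J. Castro, D. Guijarro, H.U. Simon, The consistency dimension and distribution-dependent learning from queries, Theoret. Comput. Sci. 288 (2002) 197–215.

[5] M. Ben-Or, R. Cleve, Computing algebraic formulas using a constant number of registers, SIAM J. Comput. 21 (1992) 54–58.

[6] B. Bollig, P. Habermehl, C. Kern, M. Leucker, Angluin-style learning of NFA, in: Proc. IJCAI 2009, pp. 1004–1009.

[7] H. Chase, J. Freitag, Bounds in query learning, in: Proc. COLT 2020; arXiv:1904.10122.

[8] K. Chubachi, D. Hendrian, R. Yoshinaka, A. Shinohara, Query learning algorithm for residual symbolic finite automata, arXiv:1902.07417, 2019.

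[9] F. Denis, A. Lemay, A. Terlutte, Residual finite state automata, Fund. Inform. 51 (2002) 339–368.

[10] F. Denis, A. Lemay, A. Terlutte, Learning regular languages using RFSAs, Theoret. Comput. Sci. 313 (2004) 267–294.

[11] T. Hegedüs, Generalized teaching dimensions and the query complexity of learning, in: Proc. COLT 1995, pp. 108–117.

[12] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, D. Wilkins, How many queries are needed to learn?, J. ACM 43 (1996) 840–862.

[13] J.E. Hopcroft, J.D. Ullman, Introduction to Automata Theory, Languages, and Computation, Addison-Wesley, Reading, MA, 1979.

[14] Y. Li, H.L. Nguyen, D.P. Woodruff, Turnstile streaming algorithms might as well be linear sketches, in: Proc. STOC 2014, pp. 174–183.

[15] N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, Mach. Learning 2 (1988) 285–318.

[16] Y. Mansour, N. Nisan, P. Tiwari, The computational complexity of universal hashing, Theoret. Comput. Sci. 107 (1993) 121–133.

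[17] T. Yokomori, Learning nondeterministic finite automata from queries and counterexamples, in: Machine Intelligence 13, Clarendon Press, Oxford, 1994.
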